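\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathsf M}
\newcommand{\e}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Supersonic mean field games]{Beyond monotonicity: uniqueness and vanishing viscosity rate for smooth supersonic mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study mean field games (MFGs) in $\R^d$ whose Hamiltonian is local, non-separable, convex in the momentum and decreasing in the density, for a population that forms a uniform stream at infinity. Lions' uniqueness condition says that a certain Mach number is less than one. We show that the opposite, supersonic regime has a well-posedness theory of its own. Consider a smooth solution of the first-order game that is supersonic and non-trapping; the second property is automatic if $d=1$. Whatever its size and the time horizon, it is unique among smooth solutions with the same far field, it is stable under perturbations of the data, and it is the limit of second-order equilibria at the optimal rate $\mathcal O(\beta^2)$, where $\beta$ is the noise intensity. Such solutions exist near every supersonic uniform flow for any fixed horizon, and for large non-trapping supersonic data if the horizon is short. The proof uses an indefinite energy and treats the upstream direction as time. Applications include congestion exponents above Lions' threshold, dense crowds and dense traffic.
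\end{abstract}

\maketitle

\section{Introduction}

Mean field games were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC} to describe Nash equilibria among many small players. If each player reacts to the density at its own position, the value function $u^\beta$ and the density $\rho^\beta$ solve
\begin{equation}\label{mfg}
\begin{cases}
-\partial_tu^\beta+H(x,-\nabla u^\beta,\rho^\beta)=\frac{\beta^2}2\Delta u^\beta&\text{on }[0,T]\times\R^d,\\
\partial_t\rho^\beta+\operatorname{div}\{\rho^\beta\nabla_pH(x,-\nabla u^\beta,\rho^\beta)\}=\frac{\beta^2}2\Delta\rho^\beta&\text{on }[0,T]\times\R^d,\\
u^\beta(T,\cdot)=g,\qquad\rho^\beta(0,\cdot)=m_0 .
\end{cases}
\end{equation}
Here $\beta\ge0$ is the noise intensity. We write $(u,\rho)$ for a solution of the first-order game $\beta=0$.

For nonlocal, non-separable Hamiltonians, Yu, Du and Tang \cite{YDT} obtained the rate $u^\beta-u=\mathcal O(\beta)$. In place of monotonicity they assume that the game is well posed and stable, and they ask what happens for local Hamiltonians. The congestion, crowd and traffic models that motivate them are local. For such models, the known source of stability at $\beta=0$ is a condition of Lions \cite{Lions,AP}. Suppose that $\nabla^2_{pp}H>0$ and $\partial_\rho H<0$, and set
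\begin{equation}\label{mach}
\begin{gathered}
v=\nabla_pH,\qquad A=\rho\nabla^2_{pp}H,\qquad b=\rho\,\partial_\rho\nabla_pH,\qquad\sigma=-\partial_\rho H,\\
\M^2=\frac{b\cdot A^{-1}b}{4\sigma}.
\end{gathered}
\end{equation}
The strict form of Lions' condition is $\M<1$. Separable Hamiltonians have $\M=0$. In non-separable models the condition fails when crowding is severe. It fails for $H=|p|^2/(2\rho^\alpha)$ if $\alpha>2$, for the pedestrian model of \cite{GM} above half the maximal density, and for the non-separable traffic model of \cite{HDDC} near the jam density.

This paper treats the complementary regime $\M>1$. Eliminating $\rho$ from the first-order system gives a second-order equation for $u$. In the frame moving with the players, its symbol is
\begin{equation}\label{symbol}
\tau^2+\tau\,b\cdot\xi+\sigma\,\xi\cdot A\xi .
\end{equation}
This form is positive if $\M<1$ and has exactly one negative direction if $\M>1$. In the latter case the game is a wave equation, but its evolution variable is not $t$. Information travels upstream and bounces between the walls $t=0$ and $t=T$, as waves do in steady supersonic flow through a channel. We therefore call $\M$ the Mach number.

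Our hypothesis is that the first-order solution is smooth, tends to a uniform stream at infinity, and has an \emph{escape function}. This is a function that increases along the flow and on whose gradient \eqref{symbol} is negative (Definition \ref{escape}). Pointwise this is possible exactly when $\M>1$. Globally it is a non-trapping condition, and for $d=1$ it follows from $\inf\M>1$.

Under this hypothesis, with no restriction on the size of the solution, the horizon or the dimension, the solution is unique in its class and stable. Moreover, for small $\beta$ the system \eqref{mfg} has a solution with
\[
\|u^\beta-u\|_\infty+\|\nabla u^\beta-\nabla u\|_\infty+\|\rho^\beta-\rho\|_\infty\le C\beta^2 .
\]
The rate is exact unless the flow is uniform (Theorem \ref{main}). We construct first-order solutions satisfying the hypothesis in two situations (Theorem \ref{existence}): near any supersonic uniform flow, with smallness depending on $T$, and for non-trapping supersonic data of any size when $T$ is small. Some restriction of this kind is necessary, since smooth solutions can fail to exist for long horizons (Section \ref{blowup}). We do not treat solutions with shocks.

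The proof has three steps.
\begin{enumerate}
\item We replace the Lasry--Lions pairing by the indefinite energy $\sigma(\delta\rho)^2-\delta p\cdot A\,\delta p$. The forward and the backward diffusion both dissipate it, and the initial and terminal conditions both give it the right sign. A weight built from the escape function makes the resulting identity coercive, uniformly in $\beta$ (Lemma \ref{energy}).
\item That estimate gives no decay upstream, because waves almost parallel to the walls are barely damped. We recover decay at the price of derivatives (Lemma \ref{decay}).
\item We combine the two estimates in an iteration that loses neither derivatives nor decay. It turns approximate solutions into exact ones (Theorem \ref{correct}).
\end{enumerate}

\medskip
\noindent{\bf Organization of the paper}: Section \ref{lit} discusses earlier work, and Section \ref{setup} sets up the problem. Section \ref{linear} proves the linear estimates and Section \ref{conv} the main theorems. Section \ref{appl} contains applications, Section \ref{examples} two examples, and Section \ref{concl} some open questions.

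\subsection{Literature review}\label{lit}
Lions \cite{Lions} observed that his condition makes the first-order game elliptic, and Mu\~noz \cite{Munoz} used this to construct classical solutions. For $\beta>0$, Achdou and Porretta \cite{AP} proved existence and uniqueness of weak solutions of congestion games in the monotone range. Without monotonicity, solutions are known for small data or short horizons \cite{Ambrose,CGM}. These results rely on parabolic smoothing and do not reach $\beta=0$.

Tang and Zhang \cite{TZ} obtained vanishing viscosity rates for separable monotone games. Ciampa and Goffi \cite{CG} improved them for nonlocal couplings. Ghattassi and Masmoudi \cite{GM} studied weak solutions of the pedestrian model and their inviscid limit. With Pacherie \cite{GMP}, they proved stability of its uniform flows below half the maximal density, and pointed to wave propagation as the obstacle above it. Hyperbolic methods were applied in \cite{GNS,GS} to one-dimensional \emph{forward-forward} games, which are initial value problems in $t$.

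\medskip
\noindent{\bf Comparison to previous work}: To our knowledge, this is the first theory of uniqueness, stability and vanishing viscosity rates for smooth solutions of local first-order games with $\M>1$. It addresses the first question in \cite[Section 7]{YDT} in this regime. Stability is proved here, whereas \cite{YDT} assumes it. Their setting is nonlocal and needs less smoothness, so neither result contains the other.

Several of our tools are classical. Lemma \ref{energy} makes the game a symmetric positive system in the sense of Friedrichs \cite{F}, with a bounded weight like that of Alinhac \cite{Al}. Coupling a high norm without decay to a low norm with decay is the two-tier method used, for example, by Guo and Tice \cite{GT}.

\section{Notations, Assumptions and Problem Formulation}\label{setup}

\subsection{Notations}
Let $\omega(x)=(1+x_1^2)^{1/2}$. The $L^2$ and $L^\infty$ norms on $[0,T]\times\R^d$ are $\|\cdot\|$ and $\|\cdot\|_\infty$. The symbols $\nabla$ and $\partial^\gamma$ involve only space derivatives, and
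\[
\|V\|_{k,N}=\sum_{|\gamma|\le k}\|\omega^N\partial^\gamma V\| .
\]
The space $\mathcal H^\infty$ consists of the functions whose space-time derivatives of all orders lie in $L^2$. We split $\R^{d+1}$-valued functions as $V=(V_p,V_\rho)$ and put
\[
\mathcal V=\{V:\ \|V\|_{2,0}+\|\partial_tV\|<\infty,\quad V_p(T,\cdot)=0,\quad V_\rho(0,\cdot)=0\}.
\]

\subsection{Assumptions}
Fix an open set $\mathcal U\subset\R^d\times(0,\infty)$ and a far-field state $U_\infty=(p_\infty,\rho_\infty)\in\mathcal U$. Unless stated otherwise, the next two assumptions are always in force.

\begin{assumption}\label{aH}
$H\in C^\infty(\R^d\times\mathcal U)$ does not depend on $x$ for large $|x|$. It satisfies $\nabla^2_{pp}H>0$ and $\partial_\rho H<0$.
\end{assumption}

\begin{assumption}\label{adata}
$g+p_\infty\cdot x$ and $m_0-\rho_\infty$ are Schwartz functions, and $(-\nabla g,m_0)$ takes values in $\mathcal U$.
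\end{assumption}

In particular, the total mass is infinite and $g$ does not depend on the density.

\begin{definition}
A smooth map $U=(p,\rho)$ on $[0,T]\times\R^d$ is \emph{regular} if it takes values in a compact subset of $\mathcal U$ and $\omega^N(U-U_\infty)\in\mathcal H^\infty$ for all $N$. A solution of \eqref{mfg} is regular if $(-\nabla u^\beta,\rho^\beta)$ is.
\end{definition}

\begin{definition}\label{escape}
A function $\ell(t,x)$ is an \emph{escape function} for $U$ if $\ell-x_1$ is bounded in $C^1([0,T]\times\R^d)$ and, for some $\kappa>0$,
\begin{equation}\label{esc}
\tau:=\partial_t\ell+v\cdot\nabla\ell\ge\kappa,\qquad
\tau^2+\tau\,b\cdot\nabla\ell+\sigma\,\nabla\ell\cdot A\nabla\ell\le-\kappa .
\end{equation}
The coefficients \eqref{mach} are evaluated at $(x,U(t,x))$.
\end{definition}

Thus $x_1$ is the downstream coordinate. The property \eqref{esc} survives small uniform perturbations of $U$. Constants below depend on $\ell$ only through $\kappa$ and $\|\ell-x_1\|_{C^1}$.

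\begin{lemma}\label{oned}
If $d=1$, every regular $U$ with $\inf\M>1$ has an escape function, after reflecting $x$ if necessary.
\end{lemma}
\begin{proof}
Since $b$ never vanishes, we may assume $b<0$. Solve $\partial_t\ell+(v+b/2)\partial_x\ell=0$ with $\ell(0,x)=x$. Then $\ell-x$ is bounded in $C^1$ and $\inf\partial_x\ell>0$. The two expressions in \eqref{esc} equal $-b\,\partial_x\ell/2$ and $\sigma A(1-\M^2)(\partial_x\ell)^2$.
\end{proof}

\subsection{Problem Formulation}
Put $\nu=\beta^2/2$ and $U=(-\nabla u^\beta,\rho^\beta)$. Differentiating the first equation of \eqref{mfg} gives
\begin{equation}\label{system}
\mathcal N_\nu(U):=\partial_tU+\sum_{j=1}^dF_j(x,U)\partial_jU+F_0(x,U)-\nu J\Delta U=0,
\end{equation}
with $p(T,\cdot)=-\nabla g$ and $\rho(0,\cdot)=m_0$. Here
\[
\sum_j\xi_jF_j=\begin{pmatrix}(v\cdot\xi)I&-\sigma\xi\\(A\xi)^\top&(v+b)\cdot\xi\end{pmatrix},\qquad
J=\begin{pmatrix}-I&0\\0&1\end{pmatrix},
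\]
and $F_0=(\nabla_xH,\ \rho\operatorname{tr}\nabla^2_{xp}H)$ vanishes for large $|x|$.

Conversely, a regular solution of \eqref{system} with these boundary values gives a regular solution of \eqref{mfg}. Indeed, with $\Omega_{ij}=\partial_ip_j-\partial_jp_i$, the equation for $p$ reads
\[
\partial_tp_i+\partial_i[H(x,p,\rho)]+\textstyle\sum_kv_k\Omega_{ki}+\nu\Delta p_i=0 .
\]
Hence $\partial_t\Omega+v\cdot\nabla\Omega+\nu\Delta\Omega=\mathcal O(|\Omega|)$ and $\Omega(T)=0$. Gr\"onwall's inequality in $L^2$, run backward, gives $\Omega=0$. We then take $u^\beta=g-\int_t^T(H+\nu\operatorname{div}p)\,dt'$.

The structure of \eqref{system} is carried by the indefinite matrix
\[
S=\begin{pmatrix}-A&0\\0&\sigma\end{pmatrix}.
\]
Each $SF_j$ is symmetric, and $SJ$ is positive definite. Moreover,
\begin{equation}\label{Q}
Q:=-S\Big(\partial_t\ell+\sum_j\partial_j\ell\,F_j\Big)
=\begin{pmatrix}\tau A&-\sigma A\nabla\ell\\-\sigma(A\nabla\ell)^\top&-\sigma(\tau+b\cdot\nabla\ell)\end{pmatrix}.
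\end{equation}
The Schur complement of $\tau A$ is $-\frac\sigma\tau(\tau^2+\tau b\cdot\nabla\ell+\sigma\nabla\ell\cdot A\nabla\ell)$. So $Q$ is uniformly positive definite when $\ell$ is an escape function.

\section{Stability of the linearized game}\label{linear}

For a given $\tilde U$ and $\nu,\e\ge0$, let
\begin{equation}\label{L}
LV=\partial_tV+\sum_jF_j(x,\tilde U)\partial_jV-\nu J\Delta V+\e JV .
\end{equation}
The parameter $\e$ is used only to construct solutions.

\begin{lemma}\label{energy}
Let $\tilde U\in C^1$ take values in a compact set $\mathcal K\subset\mathcal U$, have an escape function $\ell$, and satisfy $|\partial_t\tilde U|+|\nabla\tilde U|\le K\omega^{-2}$. There are $\nu_0\in(0,1]$ and $C$, depending only on $H,\mathcal K,K,\ell$, such that the following holds for $0\le\nu\le\nu_0$ and $\e\ge0$.
\begin{enumerate}
\item If $\mathbf V$ is a finite family of elements of $\mathcal V$ and $|L\mathbf V|\le K\omega^{-2}|\mathbf V|+f$, then
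\[
\|\omega^{-1}\mathbf V\|^2+\nu\|\nabla\mathbf V\|^2+\e\|\mathbf V\|^2\le C\|\omega f\|^2 .
\]
\item If $\nu,\e>0$ and $B$ is a matrix field with $|B|\le K\omega^{-2}$, then $L+B:\mathcal V\to L^2$ is bijective.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=\exp(\lambda\arctan\ell)$ with $\lambda\ge1$. For $V\in\mathcal V$, integration by parts gives
\begin{equation}\label{identity}
\begin{aligned}
2\iint wV\cdot SLV={}&\Big[\int wV\cdot SV\,dx\Big]_{t=0}^{t=T}+\iint\frac{\lambda w}{1+\ell^2}\,V\cdot QV\\
&+2\iint w\Big(\nu\sum_j\partial_jV\cdot SJ\partial_jV+\e V\cdot SJV\Big)\\
&-\iint wV\cdot\Big(\partial_tS+\sum_j\partial_j(SF_j)\Big)V\\
&+2\nu\sum_j\iint V\cdot\partial_j(wSJ)\,\partial_jV .
\end{aligned}
\end{equation}
The boundary term equals $\int_{t=T}w\sigma V_\rho^2+\int_{t=0}wV_p\cdot AV_p\ge0$. We have $Q\ge cI$, $SJ\ge cI$ and $1+\ell^2\asymp\omega^2$. The derivatives of $S$ and $SF_j$ are $\mathcal O(\omega^{-2})$, and $|\nabla(wSJ)|\le C\lambda w\omega^{-2}$. Young's inequality in the last term yields
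\begin{equation}\label{coercive}
2\iint wV\cdot SLV\ge\iint w\Big\{(c\lambda-C-C\nu\lambda^2)\frac{|V|^2}{\omega^2}+c\nu|\nabla V|^2+c\e|V|^2\Big\},
\end{equation}
with $c,C$ independent of $\lambda$.

Sum over the family. The left side is at most $C\iint w(K\omega^{-2}|\mathbf V|^2+f|\mathbf V|)$. Take $\nu_0=\lambda^{-2}$, and fix $\lambda$ so large that the term with $K$ is absorbed. Since $w$ is bounded above and below, the Cauchy--Schwarz inequality gives (1).

For (2), let $L'=\partial_t-\nu J\Delta+\Lambda J$. This is a backward heat operator on $V_p$ and a forward one on $V_\rho$, so $L':\mathcal V\to L^2$ is bijective. For large $\Lambda$, both $P=L'$ and $P=L+B$ satisfy $\iint wV\cdot SPV\ge c_{\nu,\e}\|V\|_{1,0}^2$. Their convex combinations do too. By $L^2$ regularity for the heat equation, all these operators obey one estimate $\|V\|_{2,0}+\|\partial_tV\|\le C_{\nu,\e}\|PV\|$. The method of continuity gives (2).
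\end{proof}

Let $L_\infty$ be the operator \eqref{L} with the constant far-field coefficients $F_j^\infty$.

\begin{lemma}\label{decay}
Let $T\le T_0$ and $\nu,\e\in[0,1]$. For integers $k,N\ge0$ and $V\in\mathcal V$,
\[
\|V\|_{k,N}\le C\|L_\infty V\|_{k+n_N,N},\qquad n_N=(4d+1)(N+1),
\]
where $C$ does not depend on $\nu,\e,T$.
\end{lemma}

\begin{proof}
The Fourier transform in $x$ leads to the two-point problem
\[
y'+Z(\xi)y=f,\qquad y_p(T)=0,\quad y_\rho(0)=0,
\]
with $Z=i\sum_j\xi_jF_j^\infty+(\nu|\xi|^2+\e)J$. In this proof $\|\cdot\|$ is the norm of $L^2(0,T)$. Since $SF_j^\infty$ is symmetric and $SJ>0$, we have $(\bar y\cdot Sy)'\le2\operatorname{Re}\bar y\cdot Sf$. The boundary conditions give
\begin{equation}\label{ends}
|y(0)|^2+|y(T)|^2\le C\|f\|\,\|y\| .
\end{equation}

A solution of a scalar equation $z'+\mu z=h$, with $\mu\in\mathbb C$, satisfies $\sup|z|\le|z(0)|+|z(T)|+\int_0^T|h|$. To see this, integrate from $0$ if $\operatorname{Re}\mu\ge0$ and from $T$ otherwise. Put $Z$ in triangular form by a unitary matrix, and apply this bound to the $d+1$ components in turn. As $|Z|\le C\langle\xi\rangle^2$, where $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, we obtain
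\[
\|y\|\le C\langle\xi\rangle^{2d}\big(|y(0)|+|y(T)|+\|f\|\big).
\]
Together with \eqref{ends}, this gives $\|y\|\le C\langle\xi\rangle^{4d}\|f\|$.

Thus the two-point problem has at most one solution, and hence exactly one, $y=G(\xi)f$. From $\partial_{\xi_1}G=-G(\partial_{\xi_1}Z)G$ we get $\|\partial_{\xi_1}^jG\|\le C\langle\xi\rangle^{(4d+1)(j+1)}$. Plancherel's theorem and Leibniz's rule finish the proof.
\end{proof}

\section{Well-posedness and convergence of $(u^\beta,\rho^\beta)$}\label{conv}

Fix $s=400d$; we make no attempt to optimize this number. Set
\[
[V]_m=\sum_{|\gamma|\le m/2+2}\|\omega^2\partial^\gamma V\|_\infty,\qquad
\tn V=\|V\|_{s,-1}+[V]_s+\|\omega^2\partial_tV\|_\infty .
\]
For $m\ge s$, $T\le T_0$ and $V\in\mathcal V$,
\begin{equation}\label{interp}
[V]_m\le C\big(\|\partial_tV\|_{m-2,-1}+\|\partial_tV\|_{0,7}\big).
\end{equation}
Indeed, $\omega^2=(\omega^{-1})^{5/8}(\omega^7)^{3/8}$. Sobolev interpolation on the slabs $j\le x_1\le j+1$ therefore shows that the right side controls $\|\partial_tV\|_{k,2}$ for $k\le\frac58(m-2)$. This range includes all $k\le m/2+2+d$. Each component of $V$ vanishes at one end of $[0,T]$, so integration in $t$ and Sobolev embedding in $x$ give \eqref{interp}.

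\begin{theorem}\label{correct}
Let $T\le T_0$. Let $U^a$ be regular, take values in a compact set $\mathcal K\subset\mathcal U$, and have an escape function $\ell$. Suppose that
\[
|\partial_tU^a|+\sum_{|\gamma|\le s+1}|\partial^\gamma(U^a-U_\infty)|\le K\omega^{-2}.
\]
There are $\nu_1,\delta_1,C>0$, depending only on $H,U_\infty,\mathcal K,K,\ell,T_0$, with the following property. If $0\le\nu\le\nu_1$ and the residual $R=\mathcal N_\nu(U^a)$ satisfies
\[
\delta:=\|R\|_{s,7}+\|\omega^2R\|_\infty\le\delta_1,
\]
then there is a regular $U$ with $\mathcal N_\nu(U)=0$, $U-U^a\in\mathcal V$ and $\tn{U-U^a}\le C\delta$. Moreover, $\ell$ is an escape function for $U$.
\end{theorem}

\begin{proof}
Let $W\in\mathcal V\cap\mathcal H^\infty$ with $\tn W\le\eta\le1$. For small $\eta$, the map $\tilde U=U^a+W$ satisfies the hypotheses of Lemma \ref{energy} with uniform constants. Let $L$ be the operator \eqref{L} with $\nu+\e$ in place of $\nu$, where $\e>0$ is small. Put $P_W=L+B_W$, where
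\[
B_WV=\int_0^1\Big\{\sum_j\big(\partial_UF_j(x,U^a+\theta W)V\big)\partial_jU^a+\partial_UF_0(x,U^a+\theta W)V\Big\}d\theta .
\]
Then
\begin{equation}\label{fixed}
\mathcal N_\nu(U^a+V)=R+P_VV-\e J(1-\Delta)V .
\end{equation}

Let $a_W$ stand for $B_W$ or for any $F_j(x,\tilde U)-F_j^\infty$. Boldface denotes the family of space derivatives of order at most $s$. By the chain rule,
\begin{equation}\label{coeff}
|\partial^\gamma a_W|\le
\begin{cases}
C\omega^{-2},&|\gamma|\le s/2+2,\\
C\omega^{-2}+C|\mathbf W|,&|\gamma|\le s,
\end{cases}
\end{equation}
because each product contains at most one derivative of $W$ of order above $s/2$. For small $\nu_1$ and $\e$, Lemma \ref{energy}(2) gives a unique $V=\Phi(W)\in\mathcal V$ with $P_WV=-R$. Parabolic regularity gives $V\in\mathcal H^\infty$. The constants in Steps 1--3 do not depend on $\nu,\e,\eta$.

\smallskip
\emph{Step 1: decay.} Write $L_\infty V=-R-(P_W-L_\infty)V$. Lemma \ref{decay} and \eqref{coeff} give
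\begin{equation}\label{gain}
\|V\|_{k,N}\le C\big(\|R\|_{k+n_N,N}+\|V\|_{k+n_N+1,N-2}\big)\qquad\text{if }k+n_N\le s/2 .
\end{equation}
Apply this with $N=7,5,3,1$ in turn. Since $2+4(n_7+1)\le s/2$, we obtain $\|V\|_{2,7}\le C(\delta+\|V\|_{s,-1})$. Solving the equation for $\partial_tV$ and using \eqref{coeff},
\[
\|\partial_tV\|_{s-2,-1}+\|\partial_tV\|_{0,7}\le C\Big(\delta+\|V\|_{s,-1}+\eta\sum_{|\gamma|\le s/2}\|\partial^\gamma V\|_\infty\Big)<\infty .
\]
So $[V]_s$ is finite by \eqref{interp}, and the last term can be absorbed for small $\eta$. The equation also gives $\|\omega^2\partial_tV\|_\infty\le\delta+C[V]_s$. Hence
\begin{equation}\label{low}
\tn V\le C(\delta+\|V\|_{s,-1}).
\end{equation}

\emph{Step 2: top derivatives.} Apply $\partial^\gamma$, $|\gamma|\le s$, to $P_WV=-R$. Then $L\partial^\gamma V+\partial^\gamma R$ is a sum of terms $\partial^{\gamma'}a_W\,\partial^{\gamma''}V$ with $|\gamma'|,|\gamma''|\le s$ and $|\gamma'|+|\gamma''|\le s+1$. If $|\gamma'|>s/2+2$, then $|\gamma''|\le s/2$. Therefore
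\[
|L\mathbf V|\le C\omega^{-2}|\mathbf V|+|\mathbf R|+C[V]_s\,\omega^{-2}|\mathbf W| .
\]
After decreasing $\nu_1$ and $\e$, Lemma \ref{energy}(1) gives
\[
\|V\|_{s,-1}+\sqrt\e\,\|V\|_{s+1,0}\le C(\delta+\eta[V]_s).
\]
Fix $\eta$ small. With \eqref{low} we get $\tn V\le C\delta$, which is at most $\eta$ if $\delta_1$ is small.

\smallskip
\emph{Step 3: contraction.} If $V_i=\Phi(W_i)$, then
\[
|P_{W_1}(V_1-V_2)|=|(P_{W_2}-P_{W_1})V_2|\le C\delta\,\omega^{-2}|W_1-W_2| .
\]
Lemma \ref{energy}(1) gives $\|V_1-V_2\|_{0,-1}\le C\delta\|W_1-W_2\|_{0,-1}$. For small $\delta_1$, the iterates $\Phi^n(0)$ thus converge. By the bounds of Step 2, the limit $V^\e$ lies in $\mathcal V$, solves $P_{V^\e}V^\e=-R$, and satisfies $\tn{V^\e}\le C\delta$ and $\|V^\e\|_{s+1,0}<\infty$. Parabolic regularity again gives $V^\e\in\mathcal H^\infty$.

\smallskip
\emph{Step 4: the limit $\e\to0$.} Fix $\nu$. We show by induction on $m\ge s$ that $\|V^\e\|_{m,-1}+[V^\e]_m$ stays bounded as $\e\to0$. Assume this for $m$.

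If $\nu>0$, the smoothing estimate for the heat equation, with the weight $\omega^{-1}$, bounds $\|V^\e\|_{m+1,-1}$. If $\nu=0$, repeat Step 2 with $W=V=V^\e$ and derivatives up to order $m+1$. In each product, all derivatives of $V^\e$ except the highest are controlled by $[V^\e]_m$. So $|L\mathbf V|\le K_m\omega^{-2}|\mathbf V|+|\mathbf R|$ for the enlarged families. Lemma \ref{energy}(1), with $K_m$ in place of $K$, gives the same conclusion for small $\e$. In both cases the equation bounds $\|\partial_tV^\e\|_{m-1,-1}$, and \eqref{interp} bounds $[V^\e]_{m+1}$.

All space derivatives of $a_{V^\e}$ are now $\mathcal O(\omega^{-2})$, so \eqref{gain} holds for all $k$ and $N$. Hence every $\|V^\e\|_{k,N}$ stays bounded, and the equation gives the same for time derivatives. A subsequence converges locally with all derivatives to some $V$. By \eqref{fixed}, $U=U^a+V$ has the stated properties.
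\end{proof}

We can now prove the main result. For two sets of data satisfying Assumption \ref{adata}, viewed as functions independent of $t$, put
\[
D=\|\tilde g-g\|_{s+d+3,7}+\|\tilde m_0-m_0\|_{s+d+3,7}.
\]

\begin{theorem}\label{main}
Let $d\ge1$ and $T>0$ be arbitrary. Let $(u,\rho)$ be a regular solution of \eqref{mfg} with $\beta=0$, and suppose that $U=(-\nabla u,\rho)$ has an escape function $\ell$.
\begin{enumerate}
\item $(u,\rho)$ is the only regular first-order solution with its data. More generally, let $U'$ be any regular first-order solution and $c\in\R$. If $\rho'(0,\cdot)=m_0$ and $p'(T,\cdot)=-\nabla g$ wherever $\ell>c$, then $U'=U$ on $\{\ell>c\}$.
\item There are $\beta_0,D_0,C>0$ such that, for $0\le\beta\le\beta_0$ and $D\le D_0$, the system \eqref{mfg} with data $(\tilde g,\tilde m_0)$ has a regular solution with escape function $\ell$, and
\begin{equation}\label{rate}
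\|u^\beta-u\|_\infty+\|\nabla u^\beta-\nabla u\|_\infty+\|\rho^\beta-\rho\|_\infty\le C(\beta^2+D).
\end{equation}
For any $K'$ and any compact $\mathcal K'\subset\mathcal U$, if $\beta$ is small enough, no other regular solution $U'$ with these data takes values in $\mathcal K'$ and satisfies $|\nabla U'|\le K'\omega^{-2}$.
\item If $D=0$ and $U\not\equiv U_\infty$, the left side of \eqref{rate} is at least $c_0\beta^2$ for some $c_0>0$ and all small $\beta$.
\end{enumerate}
\end{theorem}

Note that the competing solution $U'$ need not be supersonic or close to $U$.

\begin{proof}
(1) Let $V=U'-U$, and let $L$ have coefficients $F_j(x,U)$, with $\nu=\e=0$. Then
\begin{equation}\label{diff}
LV=-\sum_j\big(F_j(x,U')-F_j(x,U)\big)\partial_jU'-F_0(x,U')+F_0(x,U),
\end{equation}
so $|LV|\le C\omega^{-2}|V|$. If the data agree, Lemma \ref{energy}(1) gives $V=0$, and $u$ is then determined by its equation.

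For the local statement, use the weight $w\chi(\ell)$ in \eqref{identity}. Here $\chi$ is bounded in $C^1$, nondecreasing, zero on $(-\infty,c]$ and positive on $(c,\infty)$. The extra term $w\chi'(\ell)V\cdot QV$ is nonnegative, and the boundary term keeps its sign. The proof of Lemma \ref{energy} gives $\iint\chi(\ell)\omega^{-2}|V|^2=0$.

(2) Let $U^a=U+(-\nabla(\tilde g-g),\ \tilde m_0-m_0)$. It has the required boundary values. For small $D$, it satisfies the hypotheses of Theorem \ref{correct} with uniform constants. Since $\mathcal N_\nu(U)=-\nu J\Delta U$, we have $\delta\le C(\nu+D)$. We obtain a regular solution $U^\beta$ with $\tn{U^\beta-U^a}\le C(\nu+D)$. This bounds the last two terms of \eqref{rate}. The first is bounded through the formula $u^\beta=\tilde g-\int_t^T(H+\nu\operatorname{div}p^\beta)\,dt'$.

For the uniqueness claim, use \eqref{diff} with $U^\beta$ in place of $U$ and with viscosity $\nu$ in $L$. Lemma \ref{energy}(1) applies once $\nu$ is below a threshold depending on $K'$ and $\mathcal K'$.

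(3) Since $U-U_\infty$ is a nonzero element of $L^2$, we have $\Delta U\not\equiv0$. Choose $\varphi\in C_c^\infty((0,T)\times\R^d)$ with $\iint\varphi\cdot J\Delta U=1$. The equations for $\nabla u^\beta$ and $\rho^\beta$ are in divergence form. Subtract the first-order equations and test with $\varphi$. This gives
\[
\nu\Big|\iint\varphi\cdot J\Delta U^\beta\Big|\le C\|U^\beta-U\|_\infty .
\]
The integral tends to $1$ by (2).
\end{proof}

\begin{theorem}\label{existence}
In each of the following cases the first-order game has a regular solution with an escape function, so that Theorem \ref{main} applies.
\begin{enumerate}
\item \emph{Any horizon.} $H$ does not depend on $x$, $\M(U_\infty)>1$, and the $x_1$-axis points along $-A^{-1}b$ at $U_\infty$. The distance $D$ from $(g,m_0)$ to $(-p_\infty\cdot x,\rho_\infty)$ is small, depending on $H,U_\infty,T$.
\item \emph{Data of any size.} There is a function $\ell_0$, with $\ell_0-x_1$ bounded in $C^2(\R^d)$, such that
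\begin{equation}\label{datacond}
\inf_{x\in\R^d}\Big(-b\cdot\nabla\ell_0-2\sqrt{\sigma\,\nabla\ell_0\cdot A\nabla\ell_0}\Big)>0,
\end{equation}
with coefficients evaluated at $(x,-\nabla g,m_0)$. The horizon $T$ is small, depending on $H,g,m_0,\ell_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $\ell_0$ as in \eqref{datacond}, put $\ell=\ell_0-t(v+b/2)\cdot\nabla\ell_0$. At $t=0$, the two expressions in \eqref{esc} are $-b\cdot\nabla\ell_0/2$ and $\sigma\nabla\ell_0\cdot A\nabla\ell_0-(b\cdot\nabla\ell_0)^2/4$. They have the required signs, uniformly in $x$.

(1) At $U_\infty$, the condition $\M>1$ is \eqref{datacond} with $\ell_0=x_1$. The function $\ell$ is then affine, so it is an escape function for the solution $U\equiv U_\infty$ on every horizon. Apply Theorem \ref{main}(2) with $\beta=0$.

(2) Let $U^0=(-\nabla g,m_0)$, $R^0=\mathcal N_0(U^0)$ and
\[
U^a=U^0+\big((T-t)R^0_p,\ -tR^0_\rho\big).
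\]
Then $U^a$ has the required boundary values and $\partial_tU^a=-R^0$. Hence its residual satisfies $\delta=\mathcal O(T)$. For small $T$, the hypotheses of Theorem \ref{correct} hold with constants independent of $T$. Apply that theorem with $\nu=0$ and $T_0=1$.
\end{proof}

\section{Applications}\label{appl}

Suppose that $H=h(x,|p|,\rho)$ with $\partial_\rho\partial_{|p|}h<0$, so that speed decreases with density, and let $p_\infty$ point along the $x_1$-axis. Then $-b$ is a positive multiple of $p$, which is an eigenvector of $A$. With $\ell_0=-g/|p_\infty|$, condition \eqref{datacond} reduces to $\inf\M>1$ on the data. The same is true for any $H$ when $d=1$, with $\ell_0=x$ and the orientation for which $b<0$.

\subsection{Congestion}
Let $H=|p|^q/(q\rho^\alpha)$ on $\{p\ne0\}$, with $q>1$ and $\alpha>0$. Then $\M^2=\alpha q/(4(q-1))$, and Lions' threshold is $\alpha=4(q-1)/q$.

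\begin{corollary}\label{congestion}
Let $\alpha>4(q-1)/q$, and let the data satisfy Assumption \ref{adata}; in particular, $g$ has no critical point.
\begin{enumerate}
\item If $T$ is small, or if $T$ is arbitrary and the data are close enough to a uniform flow, the first-order game has a unique regular solution. It is a vanishing viscosity limit at rate $\mathcal O(\beta^2)$.
\item For any $T$, uniqueness and the rate hold for every regular solution if $d=1$. They also hold in any dimension if $q=2$ and the solution satisfies
\[
\inf\frac{-\partial_1u}{|\nabla u|}>\sqrt{\frac{\alpha}{2(\alpha-1)}} .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Part (1) follows from Theorem \ref{existence}, and the case $d=1$ from Lemma \ref{oned}. For $q=2$ we have $b=-\alpha v$ and $\sigma A=\frac\alpha2|v|^2I$. With $\ell=x_1$, the expressions in \eqref{esc} are $v_1$ and $(1-\alpha)v_1^2+\frac\alpha2|v|^2$.
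\end{proof}

\subsection{Crowds and traffic}
The pedestrian game \cite[(2.13)]{GM}, with maximal density $1$, has
\[
H=\tfrac12(1-\rho)^2|p|^2-\tfrac12,\qquad\M^2=\frac\rho{1-\rho}\quad(p\ne0).
\]
The conclusion of Corollary \ref{congestion}(1) therefore holds for data with $\frac12<\inf m_0\le\sup m_0<1$ and $\inf|\nabla g|>0$. This gives stability, on each fixed horizon, in the density range not covered by \cite{GMP}.

The non-separable traffic game of \cite{HDDC} has $d=1$ and, in normalized units, running cost $\frac12v^2-v+v\rho$. Where $0<v<1$,
\[
H=\tfrac12(p+1-\rho)^2,\qquad v=p+1-\rho,\qquad\M^2=\frac{\rho}{4v}.
\]
By Lemma \ref{oned}, Theorem \ref{main} applies to every regular solution with $\inf\rho/v>4$. These include small perturbations of the uniform flows $v=1-\rho$ with $\frac45<\rho<1$.

\subsection{Discounted games on the torus}
On the torus, a discount can take the place of the escape function. No condition on $\M$ is then needed.

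\begin{proposition}
Let $H=H(p,\rho)$ satisfy Assumption \ref{aH}, with $(0,1)\in\mathcal U$, and let $r,T>0$. Pose \eqref{mfg} on $\mathbb T^d$, with $ru^\beta$ added to the left side of the first equation. If $g$ and $m_0-1$ are smooth and small enough in $C^{s+3}$, there are classical solutions for all $\beta\in[0,1]$, and they satisfy \eqref{rate} with $D=0$.
\end{proposition}
\begin{proof}
The discount adds $(-rV_p,0)$ to $LV$. Use $w=e^{-rt}$ in \eqref{identity}. The discount and the derivative of the weight together contribute
\[
2rw\,V_p\cdot AV_p+rw\,V\cdot SV=rw\,V\cdot SJV .
\]
Thus Lemma \ref{energy} holds with $\omega\equiv1$ and $\nu_0=1$, provided $K$ is small.

Run Steps 1--3 of Theorem \ref{correct} with $\omega\equiv1$, $U_\infty=(0,1)$ and $U^a=(-\nabla g,m_0)$. The inequality \eqref{gain} is now trivial. The constants multiplying $\omega^{-2}$ in \eqref{coeff} are $\mathcal O(K+\eta)$, hence small. Letting $\e\to0$, we obtain solutions $U^\beta$ with $\tn{U^\beta-U^a}$ small. As in Section \ref{setup}, $p^\beta$ is curl-free, and $u^\beta$ is recovered from $\partial_tu^\beta=ru^\beta+H+\nu\operatorname{div}p^\beta$.

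Finally, apply Lemma \ref{energy}(1) to the derivatives of $U^\beta-U$ of order at most $d+2$. They are $\mathcal O(\beta^2)$ in $L^2$. By the equation, so are the space derivatives of $\partial_t(U^\beta-U)$ of order at most $d$. Integration in time and Sobolev embedding give \eqref{rate}.
\end{proof}

\section{Examples}\label{examples}

\subsection{A closed-form example}
Linearize the first-order game at a uniform flow. Perturb $m_0$ by $e^{i\xi\cdot x}$ and leave $g$ unchanged. Put $\theta=b\cdot\xi/2$ and $k^2=\theta^2-\sigma\xi\cdot A\xi$. The density perturbation is
\[
e^{i\xi\cdot(x-vt)-i\theta t}\ \frac{k\cos k(T-t)+i\theta\sin k(T-t)}{k\cos kT+i\theta\sin kT}.
\]

If $\M>1$ and $d\ge2$, the hyperboloid $\{k=\pi/T\}$ is unbounded. On it, the amplitude at $t=T/2$ is $|\theta|T/\pi\asymp|\xi|$. So the linearized solution map is unbounded on every unweighted Sobolev space, and some loss of derivatives is unavoidable there.

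If instead $\partial_\rho H>0$ and $d\ge2$, take $\xi\perp b$ with $kT=\pi/2$. The denominator vanishes, and the linearized problem has a bounded nonzero solution with zero data. This explains the sign condition in Assumption \ref{aH}.

\subsection{Breakdown for long horizons}\label{blowup}
Let $d=1$, $H=p^2/(2\rho^\alpha)$ with $\alpha>2$, and $g=-x$. Let $m_0>0$ be smooth, with $m_0-1$ nonzero and supported in $[-1,1]$. We show that the first-order game has no regular solution for large $T$.

Suppose that it has one. Let $a_-<1<a_+$ be the two positive roots of $a^2-\alpha a+\alpha/2=0$. By \eqref{system}, $z_\pm=\log p-a_\pm\log\rho$ is transported with speed $(1-a_\pm)v$. The boundary conditions read
\[
z_-=\frac{a_-}{a_+}z_+\quad\text{at }t=T,\qquad z_+=z_--(a_+-a_-)\log m_0\quad\text{at }t=0 .
\]
Since $a_-/a_+<1$, the functions $z_\pm$ and $\log v$ are bounded independently of $T$. Following one characteristic up to $t=T$ and the other back down gives
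\[
z_-(0,x)=\frac{a_-}{a_+}\big(z_-(0,x')-(a_+-a_-)\log m_0(x')\big),\qquad x'\ge x+cT .
\]
Iterating, $z_-(0,x)=0$ for $x\ge1-cT$.

So, for a time of order $T$, the $z_+$-characteristics starting in $[-1,1]$ lie where $z_-=0$. They are straight lines with speed $(1-a_+)m_0(x)^{a_--\alpha}$. This function is not monotone, so two of the lines cross at a time independent of $T$. For large $T$ this is a contradiction.

\section{Conclusion}\label{concl}

For local Hamiltonians that decrease in the density, Lions' condition separates an elliptic regime from a hyperbolic one. In the hyperbolic regime, regular non-trapping equilibria are still unique and stable, and they are vanishing viscosity limits at rate $\beta^2$. Three questions remain open.
\begin{enumerate}
\item For $d\ge2$, can uniqueness fail for a regular supersonic solution that has no escape function?
\item Which undiscounted flows that cross $\M=1$, such as a queue leaving a bottleneck, are stable?
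\item After smooth solutions break down, does vanishing viscosity select a unique equilibrium with shocks, and at what rate?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AP} Y. Achdou and A. Porretta. Mean field games with congestion. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 35, 2018.
\bibitem{Al} S. Alinhac. The null condition for quasilinear wave equations in two space dimensions I. \emph{Invent. Math.}, 145, 2001.
\bibitem{Ambrose} D. M. Ambrose. Existence theory for non-separable mean field games in Sobolev spaces. \emph{Indiana Univ. Math. J.}, 71, 2022.
\bibitem{CG} G. Ciampa and A. Goffi. On the rate of the vanishing viscosity approximation for mean field games with nonlocal coupling. arXiv:2607.07526.
\bibitem{CGM} M. Cirant, R. Gianni and P. Mannucci. Short-time existence for a general backward-forward parabolic system arising from mean-field games. \emph{Dyn. Games Appl.}, 10, 2020.
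\bibitem{F} K. O. Friedrichs. Symmetric positive linear differential equations. \emph{Comm. Pure Appl. Math.}, 11, 1958.
\bibitem{GM} M. Ghattassi and N. Masmoudi. Non-separable mean field games for pedestrian flow: generalized Hughes model. arXiv:2310.04702.
\bibitem{GMP} M. Ghattassi, N. Masmoudi and E. Pacherie. Stability analysis of a non-separable mean-field games for pedestrian flow in large corridors. Preprint.
\bibitem{GNS} D. Gomes, L. Nurbekyan and M. Sedjro. One-dimensional forward-forward mean-field games. arXiv:1606.09064.
\bibitem{GS} D. Gomes and M. Sedjro. One-dimensional, forward-forward mean-field games with congestion. arXiv:1703.10029.
\bibitem{GT} Y. Guo and I. Tice. Almost exponential decay of periodic viscous surface waves without surface tension. \emph{Arch. Ration. Mech. Anal.}, 207, 2013.
\bibitem{HDDC} K. Huang, X. Di, Q. Du and X. Chen. A game-theoretic framework for autonomous vehicles velocity control: bridging microscopic differential games and macroscopic mean field games. arXiv:1903.06053.
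\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6, 2006.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2, 2007.
\bibitem{Lions} P.-L. Lions. Lectures on mean field games at the Coll\`ege de France.
\bibitem{Munoz} S. Mu\~noz. Classical solutions to local first-order extended mean field games. \emph{ESAIM Control Optim. Calc. Var.}, 29, 2023.
\bibitem{TZ} W. Tang and Y. P. Zhang. The convergence rate of vanishing viscosity approximations for mean field games. arXiv:2303.14560.
\bibitem{YDT} W. Yu, Q. Du and W. Tang. Beyond separability: convergence rate of vanishing viscosity approximations to mean field games via FBSDE stability. arXiv:2505.18529.
\end{thebibliography}

\end{document}
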